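# Stability analysis of optimal control problems with arbitrary time weights: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant discrete-time plants whose inputs minimize an infinite-horizon cost, in which a fixed stage cost is multiplied by an arbitrary positive time weight. Assuming that optimal inputs exist, we characterize the plants whose optimal cost-to-go decays exponentially with constants independent of the weight. For linear-quadratic problems with $n$ states, $m$ inputs and $p$ penalized outputs, this property is generic if and only if $n\le m+p-\gcd(m,p)$. Stability for all weights above a slowly decaying exponential is generic if and only if $n\le m+p-\gcd(m,p)+1$. In each larger dimension there is an open set of controllable and observable plants, each of which is destabilized by a bounded subexponential weight.

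## 1 Introduction

Time weights express that some instants matter more than others in an optimal control problem. They may represent discounting, deadlines or tariffs, and it is important to know whether they preserve closed-loop stability. For a geometric weight, stability follows from suitable stabilizability and detectability properties when the discount factor is close to one [12], and the linear-quadratic case is examined further in [4]. For time-varying linear-quadratic problems, stability follows from uniform stabilizability and detectability [1], with constants that depend on the weight. General time-dependent costs are treated by Benahmed et al. [2]. For a stage cost $w_k\ell(x,u)$, their Proposition 3 ensures stability when $w_k$ lies between two exponentials whose rates exceed a number $1-L$. However, $L$ comes from assumptions on the *weighted* problem, which must be checked for each weight and which can fail when the weight oscillates.

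In this context, we ask for which plants such an envelope suffices on its own, with a constant depending only on the plant and the stage cost. We first give a necessary and sufficient condition, valid for nonlinear plants, for the optimal cost-to-go to decay independently of the weight. For controllable and observable linear plants with quadratic costs, it becomes a condition on a recursion of subspaces. We then settle the generic linear case in all dimensions. With $n^*:=m+p-\gcd(m,p)$, there are three regimes.

- When $n\le n^*$, a generic plant has weight-independent decay, and a lower envelope suffices for stability.
- When $n=n^*+1$, a generic plant does not have weight-independent decay, but a lower envelope still suffices.
- When $n\ge n^*+2$, each plant in a non-empty open set is destabilized by some weight satisfying $w_k\le1$ and $w_k^{1/k}\to1$.

The positive results need no monotonicity, no upper bound on the weight and no bound on $w_{k+1}/w_k$. We are not aware of earlier results of this type.

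Several of the tools are known. Weight-independent bounds for finite least-squares problems are given by Stewart [13] and Todd [14]; their constants depend on the matrix, and hence here on the horizon. The sorting argument in Lemma 1 is in the spirit of layered least squares [15]. The subspace maps are those of geometric control [16]; see [11] for time-varying input supports. The instability mechanism relies on the cheap-control principle that optimal poles approach zeros [10], applied to a blocked system. Generic zeros of blocked multirate systems are studied in [17]. The number $n^*$ is familiar from the Fine–Wilf theorem [6] and from buffer sizing in dataflow graphs [3], and we use total positivity as Gantmacher and Krein do [7].

Section 2 fixes the notation and Section 3 states the problem. The conditions are introduced in Section 4 and shown to be exact in Section 5. Section 6 establishes the dimension thresholds. Examples and conclusions follow in Sections 7 and 8.

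## 2 Preliminaries

The Euclidean norm is $|\cdot|$, the standard basis vectors are $\mathbf e_j$, and the zero subspace is written $0$. A property is *generic* if it holds outside the zero set of a non-zero polynomial. Subspaces of dimension $d$ converge to a subspace $E$ of dimension $d$ if and only if every cluster point of a bounded sequence of their elements lies in $E$.

A subspace is *non-negative* (*positive*) if it has a basis matrix whose maximal minors are all non-negative (positive). The subspaces $0$ and $\mathbb R^n$ are positive. The compound matrix $G^{(d)}$ is the matrix of the $d\times d$ minors of $G$. Its eigenvalues are the products of $d$ eigenvalues of $G$ with distinct indices. We use Perron's theorem: a square matrix with positive entries has a simple positive eigenvalue that exceeds all others in modulus, with positive left and right eigenvectors [9].

A *word* is a finite sequence $s=s_0\cdots s_{N-1}$ of zeros and ones. We write $s^j$ for $j$ copies of $s$, and $s^\infty$ for its periodic extension. A *factor* is a block of consecutive letters.

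## 3 Objective

### 3.1 System and cost function

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U(x_k)\subseteq\mathbb R^m,\tag{1}$$
with non-empty input sets and a stage cost $\ell\ge0$. A *trajectory* is a state-input sequence satisfying (1), and we write $\ell_k:=\ell(x_k,u_k)$. A *weight* is any sequence $w=(w_k)_{k\ge0}$ of positive numbers. The inputs minimize
$$\sum_{k=0}^\infty w_k\ell(x_k,u_k).\tag{2}$$
Let $V_k(x)$ be the infimum of $\sum_{j\ge k}w_j\ell_j$ subject to $x_k=x$.

**Standing Assumption (SA).** For any weight and any $x$ with $V_0(x)<\infty$, this infimum is attained. □

Optimal trajectories are understood to have finite cost. Along them we write $Y_k:=V_k(x_k)=\sum_{j\ge k}w_j\ell_j$.

By a *linear plant* we mean
$$f(x,u)=Ax+Bu,\qquad \mathcal U(x)=\mathbb R^m,\qquad \ell(x,u)=|Cx|^2+|u|^2,\tag{3}$$
with $C\in\mathbb R^{p\times n}$. After a change of input coordinates, this covers $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. The plant is *minimal* if it is controllable and observable.

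For a minimal plant, the sequences $(\sqrt{w_k}Cx_k,\sqrt{w_k}u_k)$ of finite-cost trajectories from $x$ form a non-empty closed affine subspace of the square-summable sequences. Hence the optimal trajectory exists, is unique and is linear in $x$. The functions $V_k(x)=x^\top P_kx$ satisfy the Bellman equation
$$V_k(x)=\min_u\{w_k\ell(x,u)+V_{k+1}(Ax+Bu)\}.\tag{4}$$
Observability provides $a_0>0$ such that, for any trajectory and any weight,
$$|x_k|^2\le a_0\sum_{j=k}^{k+n-1}\ell_j,\qquad P_k\succeq a_0^{-1}\min_{k\le j<k+n}w_j\,I.\tag{5}$$
Differentiating (4), we see that optimal trajectories satisfy, with $\lambda_k=P_kx_k$,
$$x_{k+1}=Ax_k+Bu_k,\qquad w_ku_k=-B^\top\lambda_{k+1},\qquad\lambda_k=w_kC^\top Cx_k+A^\top\lambda_{k+1}.\tag{6}$$
For any solution to (6) and any trajectory $(x',u')$, telescoping gives
$$\lambda_0^\top x_0'-\lambda_N^\top x_N'=\sum_{k<N}w_k\big(x_k^\top C^\top Cx_k'+u_k^\top u_k'\big).\tag{7}$$

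### 3.2 Problem formulation

Let $\sigma:\mathbb R^n\to\mathbb R_{\ge0}$ be a state measure, with $\sigma(x)=|x|^2$ for linear plants. We consider two properties of the pair $(f,\ell)$.

**(WD)** *Weight-independent decay.* There exist $c\ge1$ and $\rho\in(0,1)$ such that $Y_k\le c\rho^kY_0$ for all weights, all optimal trajectories and all $k$.

**(ES)** *Envelope stability.* There exists $\gamma\in(0,1)$ with the following property. For any weight with $\inf_kw_k\gamma^{-k}>0$, there exist $c\ge1$ and $\rho\in(0,1)$ such that $\sigma(x_k)\le c\rho^k\sigma(x_0)$ for all optimal trajectories and all $k$.

Both classes of weights are invariant under shifts, so arbitrary initial times are covered.

**Problem 1.** Characterize the pairs $(f,\ell)$ that satisfy (WD). Determine the dimensions $(n,m,p)$ in which (WD), respectively (ES), is generic among linear plants. □

## 4 Relative stabilizability conditions

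The first condition involves no weight.

**Condition 1.** There exist $K\ge1$ and $\theta\in(0,1)$ such that, for any trajectory and any positive numbers $\beta_k\ge\ell_k$, some trajectory with the same initial state has stage costs $\ell_k'\le K\theta^k\beta_k$ for all $k$. □

The usual stabilizability conditions, as in [8] and [2, Lemma 1], make the stage cost decay relative to $\sigma(x_0)$. Condition 1 makes it decay relative to any achievable cost profile. In particular, instants at which the cost was very small must remain so.

For linear plants, only the instants at which the cost vanishes turn out to matter. Given a word $s$ of length $N$, a trajectory is *$s$-silent* if $\ell_k=0$ whenever $s_k=1$. For a subspace $E$, define
$$\Phi_0(E):=A^{-1}(E+\operatorname{im}B),\qquad\Phi_1(E):=\ker C\cap A^{-1}E,$$
where $A^{-1}$ denotes the preimage, and let $\Phi_s:=\Phi_{s_0}\circ\cdots\circ\Phi_{s_{N-1}}$. Then $\Phi_s(E)$ is the set of initial states of the $s$-silent trajectories with $x_N\in E$. The *defect* of $s$ is $\dim\Phi_s(\mathbb R^n)-\dim\Phi_s(0)$.

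**Condition 2.** There exists $N\ge1$ such that all words of length $N$ have zero defect. □

All longer words then have zero defect as well.

We identify a trajectory of length $N$ with $z=(x_0,u_0,\dots,u_{N-1})$, and denote the subspace of $s$-silent ones by $\mathcal T_s$. This subspace is the kernel of $z\mapsto(Cx_k,u_k)_{k:s_k=1}$, and there are finitely many words of length $N$. Hence there is $K_N$ such that
$$\operatorname{dist}(z,\mathcal T_s)\le K_N\max_{k:s_k=1}\sqrt{\ell_k},\tag{8}$$
where an empty maximum is zero.

**Lemma 1.** For a linear plant, Condition 2 implies Condition 1. □

**Proof:** For each word $s$ of length $N$, Condition 2 provides a linear map $\Lambda_s:\mathcal T_s\to\mathcal T_s$ that preserves $x_0$ and whose values satisfy $x_N=0$.

Given $z$, order the times so that $\ell_{k_1}\le\dots\le\ell_{k_N}$. Let $s(j)$ be the word with ones exactly at $k_1,\dots,k_j$, and let $z_j$ be the orthogonal projection of $z$ onto $\mathcal T_{s(j)}$. Then $z_0=z$ and $z_{j-1}-z_j\in\mathcal T_{s(j-1)}$. By (8), $|z_{j-1}-z_j|\le2K_N\sqrt{\ell_{k_j}}$. The trajectory
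$$z':=\Lambda_{s(N)}z_N+\sum_{j=1}^N\Lambda_{s(j-1)}(z_{j-1}-z_j)$$
starts at $x_0$ and ends at $0$. Only the terms of the sum with $j\le i$ contribute to its input and output at time $k_i$, and these terms have $\ell_{k_j}\le\ell_{k_i}$. Hence $\ell_k'\le K'\ell_k$ for all $k<N$, with $K'\ge1$ independent of $z$. Extending $z'$ by zero gives Condition 1 with $\theta=1/2$ and $K=2^NK'$. ∎

## 5 Decay and stability properties

### 5.1 Nonlinear plants

**Theorem 1.** Under SA, (WD) holds if and only if Condition 1 holds. □

**Proof:** Suppose Condition 1 holds. Apply it to an optimal trajectory with $\beta_k=\ell_k+\varepsilon/w_k$. By optimality, letting $\varepsilon\to0$ gives $Y_0\le K\sum_k\theta^kw_k\ell_k$. Choose $N$ with $K\theta^N\le1/2$. Then $Y_0\le K(Y_0-Y_N)+Y_0/2$, that is,
$$Y_N\le\Big(1-\frac1{2K}\Big)Y_0.$$
The same inequality holds for the shifted weights. As $Y_k$ is non-increasing, (WD) follows.

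Conversely, suppose (WD) holds, and let $\beta_k$ be as in Condition 1. Take $\theta=\sqrt\rho$ and $w_k=\theta^k/\beta_k$. The given trajectory shows that $V_0(x_0)\le(1-\theta)^{-1}$. An optimal trajectory exists by SA, and it satisfies $w_k\ell_k'\le c\rho^k(1-\theta)^{-1}$. Thus $\ell_k'\le c(1-\theta)^{-1}\theta^k\beta_k$. ∎

**Corollary 1.** Suppose the following holds.

(i) Condition 1 is satisfied.

(ii) There exist $a_0$ and $N$ such that $\sigma(x_0)\le a_0\sum_{k<N}\ell_k$ along any trajectory.

(iii) For any weight, $V_0$ is bounded by a constant multiple of $\sigma$.

Then (ES) holds. □

**Proof:** Take $\rho$ from (WD) and any $\gamma\in(\rho,1)$. If $w_k\ge c_1\gamma^k$, then $\ell_k\le Y_k/w_k\le(c/c_1)(\rho/\gamma)^kV_0(x_0)$. Items (ii) and (iii) give the result. ∎

### 5.2 Linear plants

**Theorem 2.** A minimal linear plant satisfies (WD) if and only if it satisfies Condition 2. In this case it also satisfies (ES). □

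**Proof:** Under Condition 2, (WD) and (ES) follow from Lemma 1, Theorem 1, Corollary 1 and (5).

Conversely, let $s$ be a word of length $N$ with non-zero defect, and take $x\in\Phi_s(\mathbb R^n)\setminus\Phi_s(0)$. The final states of the $s$-silent trajectories from $x$ form a non-empty affine subspace $\mathcal A$ that does not contain $0$. For $k<N$, let $w_k=1/\varepsilon$ if $s_k=1$ and $w_k=\varepsilon$ otherwise. Let $w_k=1$ for $k\ge N$. Then $V_N$ is positive definite and independent of $\varepsilon$, so $v:=\min_{\mathcal A}V_N>0$.

The optimal trajectory from $x$ satisfies $Y_0\le v+O(\varepsilon)$. Hence $\ell_k=O(\varepsilon)$ whenever $s_k=1$. Its first $N$ inputs are therefore within $O(\sqrt\varepsilon)$ of the affine set of $s$-silent input sequences from $x$. It follows that $\operatorname{dist}(x_N,\mathcal A)\to0$, and thus $Y_N/Y_0\to1$ as $\varepsilon\to0$. Under (WD), this is impossible when $c\rho^N<1$. ∎

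**Corollary 2.** A minimal linear plant with $\operatorname{rank}C=n$ or $\operatorname{rank}B=n$ satisfies (WD) and (ES). □

**Proof:** If $\operatorname{rank}C=n$, the map $\Phi_1$ is constant, so any word containing a one has zero defect. The word $0^n$ has zero defect by controllability. If $\operatorname{rank}B=n$, the map $\Phi_0$ is constant, and $1^n$ has zero defect by observability. ∎

A controllable plant with a positive definite state penalty thus tolerates arbitrary oscillations of the weight above the envelope. The next section shows what happens when the penalty is only observable.

## 6 Generic linear plants

Let
$$g:=\gcd(m,p),\qquad n^*:=m+p-g,\qquad T:=(m+p)/g.$$
If $m>n$ or $p>n$, then $n\le n^*$ and Corollary 2 applies to generic plants. We therefore assume $m,p\le n$ in the proofs below.

### 6.1 The threshold for weight-independent decay

Define $\phi_0(d):=\min\{d+m,n\}$ and $\phi_1(d):=\max\{d-p,0\}$, and define $\phi_s$ by composition as for $\Phi_s$. A plant is *regular* if it is minimal, $A$ is invertible, and
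$$\dim\Phi_s(E)=\phi_s(\dim E),\qquad E\in\{0,\mathbb R^n\},\tag{9}$$
for all words of length at most $2T$.

Let $M$ be an $n\times n$ matrix all of whose minors are positive, such as the Cauchy matrix $(1/(i+j))$. The *model plant* is
$$A^\circ=M^{-2},\qquad B^\circ=M^{-1}[I_m\ \ 0]^\top,\qquad C^\circ=[0\ \ I_p]M^{-1}.$$

**Lemma 2.** For the model plant and $i\in\{0,1\}$, the map $\Phi_i$ sends any non-negative subspace of dimension $d$ to a positive subspace of dimension $\phi_i(d)$. Regularity is an open and generic property. □

**Proof:** Let $U=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)$ and $H=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{n-p})$. Then
$$\Phi_0(E)=M(ME+U),\qquad\Phi_1(E)=M(ME\cap H).$$
By the Cauchy–Binet formula, $M$ maps non-negative subspaces to positive ones. Thus $F=ME$ has a basis matrix $X$ with positive maximal minors. It suffices to show that $F+U$ and $F\cap H$ are non-negative and have the stated dimensions.

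If $d+m\le n$, the maximal minors of $[\mathbf e_1\cdots\mathbf e_m\ X]$ are either zero or maximal minors of $X$, and they are not all zero. If $d+m>n$, the last $n-m$ rows of $X$ are independent, so $F+U=\mathbb R^n$.

If $d\le p$, the last $p$ rows of $X$ have rank $d$, so $F\cap H=0$. If $d>p$, a change of basis brings $X$ to the form $\left[\begin{smallmatrix}X'&*\\0&I_p\end{smallmatrix}\right]$. The maximal minors of $X'$ are maximal minors of this matrix, so they have one sign. The first $d-p$ columns span $F\cap H$. This proves the first claim.

In particular, the model plant satisfies (9) for all words. The words $0^n$ and $1^n$ show that it is minimal, so it is regular.

Now fix any regular plant. Suppose that a subspace in (9) has a basis $X$ that is a rational function of $(A,B,C)$, valid wherever some polynomial, non-zero at the fixed plant, does not vanish. The next subspace has the required dimension exactly when $[X\ B]$, respectively $CA^{-1}X$, has maximal rank. Choosing a maximal minor that is non-zero at the fixed plant, and using Cramer's rule, gives a basis of the same kind for the next subspace. By induction over finitely many words, regularity holds outside the zero set of a polynomial that does not vanish at the fixed plant. ∎

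The *walk* of a word $s$ of length $N$ is defined by $t_N=0$ and
$$t_k=t_{k+1}+m\ \text{ if }s_k=0,\qquad t_k=t_{k+1}-p\ \text{ if }s_k=1.$$
Its *range* is $\max_kt_k-\min_kt_k$. Let $\omega$ be the word of length $T$ whose walk is $t_k=(T-k)m\bmod(m+p)$. This walk visits exactly the points $0,g,\dots,n^*$, and $t_0=0$.

**Lemma 3.** The following holds.

(i) Any $T$ consecutive terms of a walk have range at least $n^*$. A word whose walk has range at most $n^*$ is a factor of $\omega^\infty$.

(ii) If the walk of $s$ has range $R$, then $\phi_s(n)-\phi_s(0)=\max\{n-R,0\}$.

(iii) For a regular plant with $n>n^*$, there is a matrix $G$ such that the pairs $(x_0,x_T)$ of $\omega$-silent trajectories are exactly the pairs $(Gy,y)$, $y\in\mathbb R^n$. It is a continuous rational function of the plant, and $\operatorname{rank}G^j=n-n^*$ for all $j\ge1$. Replacing $A$ by $\alpha A$, $\alpha>0$, preserves $\Phi_0$ and $\Phi_1$ and replaces $G$ by $\alpha^{-T}G$. □

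**Proof:** (i) Each step adds $m$ modulo $m+p$. Hence $T$ consecutive terms are distinct multiples of $g$, and their range is at least $(T-1)g=n^*$. A walk of range at most $n^*$ can be translated into $\{0,g,\dots,n^*\}$. There each term determines the next, so it follows the walk of $\omega$.

(ii) Read $s$ from right to left. As long as the range so far is at most $n$, induction shows that the images of $0$ and $n$ are $t_k-\min_{j\ge k}t_j$ and $n+t_k-\max_{j\ge k}t_j$. At the step where the range first exceeds $n$, both are sent to the same endpoint of $[0,n]$.

(iii) As $t_0=0$, the word $\omega$ has $p/g$ zeros and $m/g$ ones. Given $x_T=y$, solving the dynamics backwards turns silence into $mp/g$ linear equations in $mp/g$ input entries. We show that this square system is non-singular.

Let $y=0$. Then $x_k\in E_k:=\Phi_{\omega_k\cdots\omega_{T-1}}(0)$, which has dimension $t_k$. Thus $x_0=0$. If $x_k=0$ and $\omega_k=0$, then $Bu_k\in E_{k+1}$, and $\dim(E_{k+1}+\operatorname{im}B)=\dim E_{k+1}+m$ forces $u_k=0$. Since also $u_k=0$ when $\omega_k=1$, the trajectory is zero.

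This defines $G$, and $\Phi_\omega(E)=GE$. By (9) and item (ii), both $G$ and $G^2$ have rank $n-n^*$, hence so do all powers of $G$. The last claim follows by replacing $(x_k,u_k)$ with $(\alpha^kx_k,\alpha^{k+1}u_k)$. ∎

**Theorem 3.** A regular plant satisfies (WD) if and only if $n\le n^*$. □

**Proof:** If $n\le n^*$, all words of length $T-1$ have zero defect, by (9) and items (i) and (ii) of Lemma 3. If $n>n^*$, the word $\omega^j$ has defect $n-n^*$ for every $j$, by item (iii). Theorem 2 applies in both cases. ∎

### 6.2 When $n=n^*+1$

Here $G$ has rank one and $G^2=\nu G$, where $\nu:=\operatorname{tr}G\ne0$. The cost-to-go may stall, but we show that this happens only along the pattern $\omega$. Along that pattern, the state contracts if $|\nu|>1$ and the costate contracts if $|\nu|<1$. The next proposition is stated so as to cover both cases.

**Proposition 1.** Consider a regular plant with $n=n^*+1$ and $|\nu|>1$, and the stage cost $\ell=|Cx+Du|^2+|u|^2$ for a fixed matrix $D$. There exist $c,\varepsilon>0$ and $\rho\in(0,1)$ such that the following holds. For any weight, any positive definite quadratic forms $V_k$ satisfying (4), and any trajectory attaining the minimum in (4) at each step,
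$$V_k(x_k)|x_k|^\varepsilon\le c\rho^kV_0(x_0)|x_0|^\varepsilon\qquad\text{for all }k.\tag{10}$$
□

**Proof:** The matrix $D$ does not change the silent trajectories, and (8) remains valid with another constant. Write $Y_k=V_k(x_k)$. We first note that:

(∗) among any $T$ consecutive terms of a sequence generated by $\phi_0$ and $\phi_1$, one equals $0$ or $n$.

Otherwise, these terms would form a translated walk of range at most $n-2<n^*$, contradicting Lemma 3.

The subspace recursion thus restarts from $0$ or $\mathbb R^n$ at least once every $T$ steps, so (9) holds for all words. By Lemma 3, words of length $T$ have defect at most one, and words with non-zero defect are factors of $\omega^\infty$. Let $\mathcal F$ be the family of all subspaces $\Phi_s(0)$ and $\Phi_s(\mathbb R^n)$. Then $B$ is injective and
$$\dim(E+\operatorname{im}B)=\min\{\dim E+m,n\}\qquad\text{for all }E\in\mathcal F.\tag{11}$$

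Below we consider sequences of weights and forms indexed by $i$, and pass to subsequences without further mention. The data may be shifted in time and multiplied by a positive constant.

*Step 1: limits of eigenspaces.* Let $0<d<n$, and let $E^i$ be spanned by the eigenvectors of the $d$ smallest eigenvalues of $V_0^i$. Suppose that $E^i\to E$, and that the ratio of the $(d+1)$-th to the $d$-th smallest eigenvalue tends to infinity. We claim that $E\in\mathcal F$.

Normalize so that the $d$ smallest eigenvalues tend to zero and the others to infinity. For $k<T$, set $s_k=0$ if $w_k^i\to0$, and $s_k=1$ if $w_k^i$ is bounded away from zero. If $x\in\Phi_s(0)$, then $V_0^i(x)\to0$, so $x\in E$. If $x\in E$, choose $x^i\in E^i$ tending to $x$. Then $V_0^i(x^i)\to0$, so the minimizing trajectories satisfy $\ell_k^i\to0$ whenever $s_k=1$. By (8), $x\in\Phi_s(\mathbb R^n)$. We have shown that
$$\Phi_s(0)\subseteq E\subseteq\Phi_s(\mathbb R^n).$$
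As the defect is at most one, one of these inclusions is an equality.

*Step 2: the feedback gains are bounded independently of the data.* Suppose not. Then there are minimizing steps with $|u_0^i|=1$, $u_0^i\to u$ and $x_0^i\to0$. Normalize the $m$-th largest eigenvalue of $V_1^i$ to one. Let $E_-^i$ and $E_+^i$ be spanned by the eigenvectors whose eigenvalues tend to zero and remain bounded, respectively. By Step 1, their limits $E_-$ and $E_+$ belong to $\mathcal F$, which contains $0$ and $\mathbb R^n$. Moreover, $\dim E_-\le n-m<\dim E_+$. By (11),
$$E_-\cap\operatorname{im}B=0,\qquad E_++\operatorname{im}B=\mathbb R^n.$$
As $x_1^i\to Bu\notin E_-$, the minimum in (4) is at least $c'(w_0^i+1)$ for some $c'>0$ and all large $i$. On the other hand, an input of size $O(|x_0^i|)$ sends $x_0^i$ into $E_+^i$, and its cost is $o(w_0^i+1)$. This is a contradiction. Hence there is $K\ge1$ such that all minimizing trajectories satisfy
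$$|u_k|\le K|x_k|,\qquad|x_{k+1}|\le K|x_k|.\tag{12}$$

*Step 3: contraction along $\omega$.* Let $N>5T$. Consider a trajectory that satisfies (12) and is silent on $\{T,\dots,N-1\}$ according to a factor of $\omega^\infty$. A block $\omega^{a+1}$ then starts at some $j<2T$, with $a\ge N/T-4$ and $N-j-aT\le2T$. As $x_{j+aT}\in\operatorname{im}G$, we have $x_j=\nu^ax_{j+aT}$. Therefore $|x_N|\le K^{4T}|\nu|^{-a}|x_0|$. We fix $N$ so large that this implies $|x_N|\le|x_0|/4$.

*Step 4: an alternative.* We claim that there is $\eta\in(0,1)$ such that any minimizing trajectory satisfies
$$Y_N\le\eta Y_0\qquad\text{or}\qquad|x_N|\le|x_0|/2.\tag{13}$$
Otherwise, there is a sequence with $|x_0^i|=Y_0^i=1$, $Y_N^i\to1$ and $|x_N^i|>1/2$. By (12), the trajectories converge up to time $N$. Their limit $(x_k,u_k)$ satisfies (12) and $|x_N|\ge1/2$, so $x_k\ne0$ for all $k\le N$.

For $k<N$, let $w_k^i$ converge in $[0,\infty]$. Let $s$ have ones where the limit is non-zero, and let $s'$ have ones where it is infinite. Since $w_k^i\ell_k^i\le Y_0^i-Y_N^i\to0$, the limit trajectory is $s$-silent.

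Write $s[j]=s_j\cdots s_{N-1}$. For $j\le T$, Step 3 shows that $s[j]$ is not a factor of $\omega^\infty$, so it has zero defect. Consequently,
$$0\ne x_j\in\Phi_{s[j]}(0)\subseteq\Phi_{s'[j]}(0),\qquad j\le T.$$
By (∗), $\Phi_{s'[j]}(0)=\mathbb R^n$ for some $j\le T$. For this $j$, every state can be steered to zero while paying only bounded weights, so the forms $V_j^i$ are bounded. Also, $x_j\in\Phi_{s[j]}(0)$ gives $V_j^i(x_j)\to0$. Together these imply $Y_j^i=V_j^i(x_j^i)\to0$, which contradicts $Y_j^i\ge Y_N^i\to1$.

Finally, choose $\varepsilon>0$ with $\eta K^{N\varepsilon}<1$. By (12), (13) and the monotonicity of $Y_k$, the quantity $Y_k|x_k|^\varepsilon$ contracts by the factor $\max\{\eta K^{N\varepsilon},2^{-\varepsilon}\}$ every $N$ steps. It grows by at most $K^\varepsilon$ per step, and (10) follows. ∎

**Theorem 4.** Let $n=n^*+1$. Any regular plant with $|\operatorname{tr}G|\ne1$ satisfies (ES). These plants are generic. □

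**Proof:** The rational function $\nu^2-1$ is not identically zero, by the scaling property in Lemma 3. This gives genericity.

If $\inf_kw_k\gamma^{-k}>0$, then (5) gives $P_k\succeq c_1\gamma^kI$ for some $c_1>0$. When $|\nu|>1$, inequality (10) yields
$$c_1\gamma^k|x_k|^{2+\varepsilon}\le c\rho^k\|P_0\|\,|x_0|^{2+\varepsilon},$$
so (ES) holds with any $\gamma\in(\rho,1)$.

When $|\nu|<1$, consider the dual plant
$$\lambda_{k+1}=A^{-\top}(\lambda_k-C^\top v_k),\qquad\tilde\ell_k=|B^\top\lambda_{k+1}|^2+|v_k|^2,$$
with weight $1/w_k$. It has $p$ inputs and $m$ outputs, and its stage cost has the form allowed in Proposition 1. Its subspace maps are $\tilde\Phi_i(F)=\Phi_{1-i}(F^\perp)^\perp$, so it is regular. Any primal and dual trajectories satisfy
$$\lambda_k^\top x_k=v_k^\top Cx_k-u_k^\top B^\top\lambda_{k+1}+\lambda_{k+1}^\top x_{k+1}.\tag{14}$$

We first show that the dual multiplier is $\tilde\nu=1/\nu$. Let $\bar\omega$ be obtained from $\omega$ by exchanging zeros and ones. By item (i) of Lemma 3, it is a cyclic shift of the dual word $\tilde\omega$. An eigenvector of $G$ gives an $\omega^\infty$-silent trajectory with $x_0\ne0$ and $x_k=\nu x_{k+T}$. Since $\tilde\Phi_{\bar\omega^3}(\mathbb R^n)=\Phi_{\omega^3}(0)^\perp=\mathbb R^n$, there is an $\bar\omega^3$-silent dual trajectory with $\lambda_0=x_0$. By (14), $\lambda_k^\top x_k$ is a non-zero constant for $k\le3T$. The word $\bar\omega^3$ contains $\tilde\omega^2$ starting at some $j<T$, so $\lambda_j=\tilde\nu\lambda_{j+T}$. Hence $\nu\tilde\nu=1$.

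Next, take an optimal primal step from any $x_k$, and set $\lambda_k=P_kx_k$. For any $v_k$, the Cauchy–Schwarz inequality applied to (14) gives
$$\lambda_k^\top P_k^{-1}\lambda_k=V_k(x_k)\le w_k^{-1}\tilde\ell_k+\lambda_{k+1}^\top P_{k+1}^{-1}\lambda_{k+1}.$$
By (6), the choice $v_k=w_kCx_k$ gives $\lambda_{k+1}=P_{k+1}x_{k+1}$ and equality. Thus the forms with matrices $P_k^{-1}$ satisfy the dual Bellman equation, and $P_kx_k$ is a minimizing trajectory. Proposition 1 yields
$$Y_k|P_kx_k|^\varepsilon\le c\rho^kY_0|P_0x_0|^\varepsilon.$$
The left-hand side is at least $(c_1\gamma^k)^{1+\varepsilon}|x_k|^{2+\varepsilon}$. Hence (ES) holds with any $\gamma<1$ such that $\gamma^{1+\varepsilon}>\rho$. ∎

### 6.3 When $n\ge n^*+2$

Now $G$ has at least two non-zero eigenvalues. We construct weights that make the optimal state follow a contracting mode and an expanding mode in turn.

**Theorem 5.** Let $n\ge n^*+2$. There is a non-empty open set of minimal linear plants, each of which has the following properties.

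(i) For any $\gamma_0\in(0,1)$, there exist $\gamma\in(\gamma_0,1)$ and a positive periodic sequence $\pi$ such that some optimal trajectory for $w_k=\gamma^k\pi_k$ is unbounded.

(ii) There is a weight with $w_k\le1$ and $w_k^{1/k}\to1$ for which some optimal trajectory is unbounded.

In particular, these plants do not satisfy (ES). □

**Proof:** *Step 1: two modes.* Start from the model plant, and let $d\in\{1,2\}$. Since $n\ge n^*+2$, we have $\phi_\omega(d)=d$. By Lemma 2, $G$ maps non-negative subspaces of dimension $d$ onto positive ones of the same dimension. Each column of $G^{(d)}$ therefore has non-zero entries of one sign. If two index sets differ in one element, every convex combination of the corresponding coordinate vectors is the vector of minors of a non-negative subspace. By continuity, all columns have the same sign.

Perron's theorem, applied to $\pm G$ and $\pm G^{(2)}$, shows that the leading eigenvalues of $G$ satisfy $|\nu_1|>|\nu_2|>|\nu_3|$, with $\nu_1,\nu_2$ real. Let $r_1,r_2$ be right eigenvectors and $h_1,h_2$ left eigenvectors, with $h_ir_j=\delta_{ij}$. The same theorem shows that $\operatorname{span}(r_1)$ and $\operatorname{span}(r_1,r_2)$ are positive, and likewise for $h_1^\top,h_2^\top$. By the Cauchy–Binet formula,

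(†) $h_1$ is injective on any positive line, and $(h_1,h_2)$ is injective on any positive plane.

Using Lemma 3, rescale $A$ so that
$$|\nu_1|>1>|\nu_2|>|\nu_3|.\tag{15}$$
As $a\to\infty$, the $n$-dimensional subspaces $\mathcal L_d^a:=\{((G/\nu_d)^ay,y):y\in\mathbb R^n\}$ converge to
$$\mathcal L_1=\{(x,y):x=(h_1y)r_1\},\qquad\mathcal L_2=\{(x,y):h_1y=0,\ x\in(h_2y)r_2+\mathbb Rr_1\}.$$

*Step 2: a cycle through both modes.* Let $b^\circ$ be the first column of $B^\circ$ and $c^\circ$ the last row of $C^\circ$. Define
$$\mathcal S_1=\{(x,Ax):c^\circ x=0\},\qquad\mathcal S_0=\{(x,y):y-Ax\in\mathbb Rb^\circ\}.$$
Lemma 2 with $m=p=1$ applies to the subspace maps $\Psi_0,\Psi_1$ of $(A,b^\circ,c^\circ)$. Consider
$$(y_0,y_1)\in\mathcal L_1,\quad(y_1,y_2)\in\mathcal S_1,\quad(y_2,y_3)\in\mathcal L_2,\quad(y_3,y_4)\in\mathcal S_0,\quad y_4=\mu y_0.\tag{16}$$
The codimensions are $n$, $n+1$, $n$ and $n-1$, so (16) is a square system in $(y_0,\dots,y_3)$. Any solution has $y_4\in\operatorname{span}(r_1)$. We solve backwards from such a $y_4$.

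- We need $y_3\in A^{-1}y_4+\Psi_0(0)$ and $h_1y_3=0$. As $\Psi_0(0)$ is a positive line, (†) determines $y_3$ uniquely. If $y_4\ne0$, then $y_3$ is a non-zero vector of the positive plane $\Psi_0(\mathbb Rr_1)=A^{-1}\operatorname{span}(r_1,b^\circ)$. Thus $h_2y_3\ne0$.
- We need $y_2\in(h_2y_3)r_2+\mathbb Rr_1$ and $c^\circ A^{-1}y_2=0$. Since $\Psi_1(\mathbb Rr_1)=0$, we have $c^\circ A^{-1}r_1\ne0$, which determines $y_2$ uniquely.
- If $y_4\ne0$, then $y_1=A^{-1}y_2$ is a non-zero vector of the positive line $\Psi_1(\operatorname{span}(r_1,r_2))$. Thus $y_0=(h_1y_1)r_1\ne0$.

Consequently, there is a real $\mu_0\ne0$ such that the complexification of (16) has a non-zero solution if and only if $\mu=\mu_0$.

*Step 3: perturbing the cycle.* For a subspace $\mathcal L\subseteq\mathbb R^{2n}$, define the $2n$-dimensional subspace
$$\hat{\mathcal L}:=\{(y,\psi,y',\psi'):(y,y')\in\mathcal L,\ (\psi,-\psi')\in\mathcal L^\perp\}.$$
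Fix $\kappa>0$ with $\kappa\mu_0^2<1/4$. Given four $2n$-dimensional subspaces $\mathcal H_j\subset\mathbb R^{4n}$, consider the square system
$$(y_{j-1},\psi_{j-1},y_j,\psi_j)\in\mathcal H_j\ \ (1\le j\le4),\qquad y_4=\mu y_0,\qquad\psi_4=\kappa\mu\psi_0.\tag{17}$$
With a locally continuous choice of equations for the $\mathcal H_j$, its determinant is a polynomial in $\mu$ with continuous coefficients.

At $\mathcal H^\circ=(\hat{\mathcal L}_1,\hat{\mathcal S}_1,\hat{\mathcal L}_2,\hat{\mathcal S}_0)$, the system splits into (16) and a system in $\psi$. Suppose the latter has a non-zero solution for some $\mu\ne0$. Then $\sum_j(\psi_{j-1}^\top y_{j-1}-\psi_j^\top y_j)$ vanishes identically when $y_4=y_0/(\kappa\mu)$. This is a non-trivial dependence among the equations (16) at the parameter $1/(\kappa\mu)$, so $1/(\kappa\mu)=\mu_0$.

The determinant at $\mathcal H^\circ$ thus vanishes at $\mu_0$, but not identically. By Rouché's theorem, $\mathcal H^\circ$ has an open neighborhood $\mathcal O$ on which (17) has a non-zero complex solution with
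$$|\mu-\mu_0|<|\mu_0|/2,\qquad\text{and hence}\qquad\kappa|\mu|^2<1.\tag{18}$$

*Step 4: realizing the cycle by weights.* As $A$ is invertible, (6) defines an invertible linear map $(x_k,\lambda_k)\mapsto(x_{k+1},\lambda_{k+1})$. Each finite block of weights thus has a $2n$-dimensional *graph*, which relates the initial and final values of $(x,\lambda)$.

Multiply the first column of $B^\circ$ and the last row of $C^\circ$ by $\varepsilon$, and all their other columns and rows, respectively, by $\varepsilon^3$. This changes neither regularity nor $G$. For the single weight $w=\varepsilon^{-4}$, we have
$$wC^\top C=\varepsilon^{-2}c^{\circ\top}c^\circ+o(1),\qquad w^{-1}BB^\top=o(1),$$
so its graph tends to $\hat{\mathcal S}_1$ as $\varepsilon\to0$. For $w=\varepsilon^4$, we have
$$w^{-1}BB^\top=\varepsilon^{-2}b^\circ b^{\circ\top}+o(1),\qquad wC^\top C=o(1),$$
so its graph tends to $\hat{\mathcal S}_0$.

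Fix $\varepsilon$ so small that replacing $\hat{\mathcal S}_1$ and $\hat{\mathcal S}_0$ in $\mathcal H^\circ$ by these two graphs gives an element of $\mathcal O$. This membership, regularity and (15) persist under small changes of $(A,B,C)$, with $\mathcal L_1,\mathcal L_2$ recomputed from $G$. This defines the open set of the theorem. Fix any plant in it.

Consider the block of length $aT$ with weights $1/\eta$ at the ones of $\omega^a$ and $\eta$ at its zeros. As $\eta\to0$, its graph tends to $\hat{\mathcal R}$, where $\mathcal R=\{(G^ay,y):y\in\mathbb R^n\}$. To see this, take solutions to (6) with bounded end values. Equation (7) with $(x',u')=(x,u)$ bounds their cost, so their end states approach $\mathcal R$ by (8). For a fixed $\omega^a$-silent $(x',u')$, the right-hand side of (7) is $O(\sqrt\eta)$ by the Cauchy–Schwarz inequality. This gives the orthogonality condition in $\hat{\mathcal R}$.

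After the change of variables $(x,\lambda)\mapsto(\nu_d^ax,\nu_d^{-a}\lambda)$ at the final time, the limit becomes $\hat{\mathcal L}_d^a$. Hence, for all large $a_1,a_2$ and then for small $\eta$, two such rescaled graphs can replace $\hat{\mathcal L}_1$ and $\hat{\mathcal L}_2$ without leaving $\mathcal O$.

Equations (6) are preserved when $(x,u)$, $\lambda$ and $w$ are multiplied by $t$, $t'$ and $t'/t$, respectively. We accordingly concatenate:

1. the block for $\omega^{a_1}$;
2. the weight $\varepsilon^{-4}\nu_1^{2a_1}$;
3. the block for $\omega^{a_2}$, multiplied by $\nu_1^{2a_1}$;
4. the weight $\varepsilon^4\nu_1^{2a_1}\nu_2^{2a_2}$.

Let $L=(a_1+a_2)T+2$ and $\alpha=\nu_1^{-a_1}\nu_2^{-a_2}$, and extend the weight by $w_{k+L}=\kappa\alpha^{-2}w_k$. The solution to (17) gives a non-zero complex solution to (6) with
$$x_{k+L}=\mu\alpha x_k,\qquad\lambda_{k+L}=\kappa\mu\alpha^{-1}\lambda_k.\tag{19}$$

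Let $a_1\to\infty$, and let $a_2$ be the least integer with $|\alpha|\ge4/|\mu_0|$. By (15), $a_2\to\infty$ and $|\alpha|$ stays bounded. Moreover, $|\mu\alpha|>2$ and $\kappa\alpha^{-2}<1$. Thus $\gamma:=(\kappa\alpha^{-2})^{1/L}$ is less than one and tends to one, and $w_k\gamma^{-k}$ is periodic.

*Step 5: optimality.* If $x_k$ were identically zero, then $B^\top\lambda_{k+1}=0$ and $\lambda_k=A^\top\lambda_{k+1}$ for all $k$, so $\lambda$ would vanish by controllability. Hence the real or the imaginary part of the solution has an unbounded state. We keep that part.

By (18) and (19), $w_k|x_k|^2$ and $|\lambda_k|^2/w_k$ decay geometrically. The ratios $w_{k+1}/w_k$ are periodic, so the cost is finite. Let $(x',u')$ be the difference between any finite-cost trajectory from $x_0$ and this one. Then $x_0'=0$, and $w_N|x_N'|^2\to0$ by (5). Letting $N\to\infty$ in (7), the cross term in the expansion of the cost vanishes. The trajectory is therefore optimal, which proves item (i).

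*Step 6: a single subexponential weight.* Take weights $w_k^i=\gamma_i^k\pi_k^i$ from item (i), with $\gamma_i\to1$, normalized so that $\pi_k^i\le1$. Let $\bar w^1=w^1$. For $i\ge2$, let $\bar w^i$ equal $\bar w^{i-1}$ before a time $k_i$, chosen below, and $w^i$ from $k_i$ on.

By (6), the closed-loop matrices are $(I+w_k^{-1}BB^\top P_{k+1})^{-1}A$, which are invertible. Those of $\bar w^i$ eventually coincide with those of $w^i$. Hence the closed-loop transition matrix for $\bar w^i$, from time $0$ to some time $N_i$, has norm greater than $i$.

This inequality persists for every weight that agrees with $\bar w^i$ on a sufficiently long interval $[0,N)$. Indeed, for such a weight, $V_k$ lies between the optimal values on $[k,N)$ with free final state and with $x_N=0$. For fixed $k$, both converge to the value for $\bar w^i$ as $N\to\infty$. For the first, this follows by diagonal extraction of the inputs and Fatou's lemma. For the second, steer the optimal trajectory to zero in the last $n$ steps. Since $\bar w^i$ has eventually periodic consecutive ratios, this costs $O(\bar w^i_{N-n}|x_{N-n}|^2)$, which tends to zero by (5).

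Choose $k_{i+1}>k_i$ large enough for this persistence, and such that $\min_k\pi_k^{i+1}\ge\gamma_{i+1}^{k_{i+1}}$. The limit weight satisfies $\gamma_i^{2k}\le w_k\le1$ on $[k_i,k_{i+1})$ for $i\ge2$, so $w_k^{1/k}\to1$. Its transition matrices are unbounded, hence so is one of their columns. This proves item (ii). ∎

Combining Lemma 2, Corollary 2 and Theorems 2 to 5 completes the solution to Problem 1.

**Corollary 3.** Let $n,m,p\ge1$. Among linear plants (3):

(i) (WD) is generic if and only if $n\le m+p-\gcd(m,p)$;

(ii) (ES) is generic if and only if $n\le m+p-\gcd(m,p)+1$. □

**Remark 1.** Genericity cannot be replaced by minimality. Appending zero columns to $B$ and zero rows to $C$ in Theorem 5 makes $n^*$ arbitrarily large without changing the optimal states. □

## 7 Examples

### 7.1 Non-holonomic integrator with an arbitrary weight

Consider the example of [8] and [2, Section 7.1]. With $x=(q,z)\in\mathbb R^2\times\mathbb R$ and $q\wedge q':=\det[q\ q']$, it reads
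$$q_{k+1}=q_k+u_k,\qquad z_{k+1}=z_k+q_k\wedge q_{k+1},$$
with $\sigma(x)=|q|^2+10|z|$ and $\ell=\sigma(x)+|u|^2$. Each input is bounded along a minimizing sequence, so SA holds by diagonal extraction and Fatou's lemma.

We verify Condition 1. Given a trajectory, let $e_k:=|q_k|^2+|q_{k+1}|^2+|z_k|$, so that $e_k/3\le\ell_k\le10e_k$. If $|z_2|>|z_1|$, replace $q_2$ by $0$. This makes $z_2=z_1$ and increases none of $e_0,e_1,e_2$. We may thus assume that
$$|z_2|\le|z_1|\le\min\{e_0,e_1\}.$$
Choose $\delta_1,\delta_2\in\mathbb R^2$ with $|\delta_1|^2=|\delta_2|^2=|z_2|$ and $\delta_1\wedge\delta_2=-z_2$. Replacing $q_j$ by $q_j'=q_j+t\delta_j$ for $j=1,2$ gives $z_2'=(1-t^2)z_2+t\zeta$, with $\zeta$ independent of $t$. The values at $t=\pm1$ are opposite, so $z_2'=0$ for some $t\in[-1,1]$.

Set $q_k'=0$ for $k\ge3$. The state is then zero from time $3$ on. Since $z_1'=-q_1'\wedge q_2'$ and $|q_j'|^2\le2|q_j|^2+2|z_2|$, we obtain
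$$e_0'\le4e_0,\qquad e_1'\le\tfrac32\big(|q_1'|^2+|q_2'|^2\big)\le6e_1,\qquad e_2'\le2e_2.$$
Hence $\ell_k'\le180\ell_k$ for $k\le2$, and Condition 1 holds. Applying the construction to the zero input gives $V_0\le180(w_0+w_1+w_2)\sigma$. By Theorem 1 and Corollary 1, (WD) and (ES) hold.

By comparison, the next state from $x=(0,0,1)$ has $z=1$ for any input, so $V_k(x)\ge10w_{k+1}$. Item (iii) of [2, Proposition 3] therefore forces $w_{k+1}/w_k$ to be bounded, which is not required here. For purely geometric weights, the numerical bound in [2] is better than the one given by our constants.

### 7.2 The effect of an additional actuator

Table 1 lists some instances of Corollary 3.

| Inputs $m$ | Outputs $p$ | (WD) generic | (ES) generic |
|---|---|---|---|
| $1$ | $1$ | $n=1$ | $n\le2$ |
| $1$ | $p$ | $n\le p$ | $n\le p+1$ |
| $2$ | $3$ | $n\le4$ | $n\le5$ |
| $3$ | $3$ | $n\le3$ | $n\le4$ |

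*Table 1. Dimensions in which the two properties are generic.*

The thresholds are not monotone in $m$. For $n=5$ and $m=p=3$, Theorem 5 gives an open set of plants that can be destabilized by subexponential weights. Deleting one column of $B$ maps this set onto an open set of plants with $m=2$, where (ES) is generic. There are thus plants that satisfy (ES) and lose it when an actuator is added.

## 8 Conclusion

We have characterized the plants whose optimal cost-to-go decays independently of the time weight, and found the dimensions in which an exponential lower envelope on the weight ensures stability of a generic linear-quadratic regulator. The two generic thresholds are $m+p-\gcd(m,p)$ and the next integer. Above the second one, we have exhibited an open set on which envelope stability fails, but we have not described all such plants. That description remains open, as does the analogous question for the exponentially weighted filters of [5] with general data weights.

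## References

[1] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control Optim.*, 19, 1981.

[2] S. Benahmed, R. Postoyan, M. Granzotto, L. Buşoniu, J. Daafouz and D. Nešić. Stability analysis of optimal control problems with time-dependent costs. arXiv:2210.07142, 2022.

[3] S. S. Bhattacharyya, P. K. Murthy and E. A. Lee. *Software Synthesis from Dataflow Graphs*. Kluwer, 1996.

[4] J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Nešić. Discounted LQR: stabilizing (near-)optimal state-feedback laws. arXiv:2508.19599, 2025.

[5] B. D. O. Anderson. Exponential data weighting in the Kalman–Bucy filter. *Information Sciences*, 5, 1973.

[6] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 1965.

[7] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

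[8] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50, 2005.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[10] H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control*, 17, 1972.

[11] K. Poe, E. Mallada and R. Vidal. Invertibility of discrete-time linear systems with sparse inputs. arXiv:2403.20294, 2024.

[12] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Trans. Automat. Control*, 62, 2017.

[13] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

[14] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38, 1990.

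[15] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74, 1996.

[16] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 3rd edition, 1985.

[17] M. Zamani, G. Bottegal and B. D. O. Anderson. On the zero-freeness of tall multirate linear systems. arXiv:1308.4764, 2013.
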